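# Error Amplification in Kernel-Based Distributed Q-Learning: Sharp Generalization Bounds for Every Number of Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel-based distributed Q-learning builds a dynamic treatment regime from $n$ patient records. It splits the records among $m$ machines and averages the local ridge fits after each of $T$ stages. Wang, Wang and Lin (2023) obtained the rate $n^{-r/(2r+s)}$ for $m$ somewhat below $\sqrt{m_*}$, where $m_*=n^{(2r+s-1)/(2r+s)}$ and $r,s$ are regularity and capacity indices. We determine the worst-case generalization error of their algorithm, up to constants, for every $m$ and every $T$. The rate persists up to $m_*$ machines. Past this point the error grows geometrically with the horizon: for $r=1/2$ and $s=1$ it has order $\min\{1,n^{-1/4}(1+m/\sqrt n)^{T/2}\}$. Retuning the ridge removes the amplification but cannot restore the rate. The amplification can be created by communication alone. On a three-state Markov chain with the Gaussian kernel, every machine finds the optimal regime by itself, while the synchronized algorithm gives every patient the wrong treatment.

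**Key words:** Q-learning, dynamic treatment regimes, distributed learning, lower bounds, error amplification

## 1. Introduction

A dynamic treatment regime (DTR) tells a clinician which treatment to give at each stage of a chronic disease. Q-learning estimates a DTR from patient records by one regression per stage, working backward in time (Murphy 2005). Kernel ridge regression (KRR) is a flexible choice for these regressions, but its cost is cubic in the number of records. Wang, Wang and Lin (2023), abbreviated WWL below, therefore proposed a distributed version called DKRR-DTR. Three features of it matter here.

- *Under-regularization:* The ridge parameter is chosen for the total sample size, so it is small from the viewpoint of one machine.
- *Misspecified labels:* Only the optimal Q-functions are assumed to lie in the kernel space. The labels also carry the next stage's estimation error, which need not lie there.
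- *Synchronization:* The local fits are averaged after every stage, so one machine's predictions become another machine's labels.

We show that these features together make the algorithm unstable when there are too many machines, and we determine the order of the resulting error.

### 1.1. Mathematical formulation

At stage $t\le T$, a patient with history $h_t=(s_{1:t},a_{1:t-1})$ receives a treatment $a_t\in\mathcal A_t$, moves to a state $s_{t+1}$, and earns a reward $R_t(s_{1:t+1},a_{1:t})$. The data are $n$ independent trajectories in which treatments have probabilities $p_t(a\mid h_t)$. Write $x_t=(h_t,a_t)$ and let $P_t$ be its law. The optimal Q-functions satisfy $Q^*_{T+1}=0$ and
$$Q_t^*(x_t)=E\big[R_t+\max_aQ^*_{t+1}(h_{t+1},a)\mid x_t\big].$$
The generalization error of a regime $\pi$ is its loss of expected total reward relative to an optimal regime,
$$\mathrm{Err}(\pi)=E_{s_1}[V_1^*(s_1)-V_{\pi,1}(s_1)].$$

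### 1.2. Problem setting

Put
$$\lambda_n=n^{-1/(2r+s)},\qquad m_*=n\lambda_n,$$
with $r,s$ as in Section 4. Theorem 2 of WWL gives $E\,\mathrm{Err}=O(n^{-r/(2r+s)})$ for the ridge $\lambda_n$, provided that $m(\log m+1)\le\sqrt{m_*}/\log n$. This leaves three questions.

**Problem 1.** How far can the restriction on $m$ be relaxed, and what is the error beyond that limit?

**Problem 2.** Can a different choice of ridge parameters move the limit?

**Problem 3.** Can averaging after every stage be worse than not communicating at all?

### 1.3. Our contributions

- *Matching bounds:* Theorem 1 gives the worst-case error for all $m$, all $T$ and every ridge in $[\lambda_n,1]$, with no logarithmic gap. For the ridge $\lambda_n$ and $m>m_*$, each added stage multiplies the governing term by $\sqrt{m/m_*}$.
- *A limit on tuning:* For $T\ge2$ and $m\ge m_*$, Theorem 2 shows that the best attainable order is $(m/n)^r$, even when an oracle selects the ridges.
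- *Harm from communication:* Theorem 3 answers Problem 3 affirmatively with the Gaussian kernel. Theorem 4 gives a single problem, independent of $n$, on which DKRR-DTR is inconsistent.

Section 2 discusses earlier work, and Section 3 describes the algorithm and the mechanism. Sections 4 and 5 state the results. The appendix contains all proofs.

## 2. Related Work and Comparisons

Averaging of local KRR fits was analyzed by Zhang, Duchi and Wainwright (2015) and Lin, Guo and Zhou (2017). For a single regression, Lin and Cevher (2020) showed that any $m\le m_*n^{-\varepsilon}$ preserves the optimal rate. Sun and Wu (2020) reached $m_*$ for $r=1/2$ and $s=1$. Shang and Cheng (2017) and Liu, Shang and Cheng (2018) obtained nearly sharp limits for particular kernels under regular designs.

The scale $m_*$ is therefore familiar as a sufficient condition in regression. In those works the averaging operator is applied once. Our subject is what happens when it is applied repeatedly to its own errors.

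Instability of value iteration with function approximation goes back to Baird (1995), Gordon (1995) and Tsitsiklis and Van Roy (1996). Gordon traced it to regressions that exaggerate their labels, and our constructions use that idea. Wang, Foster and Kakade (2021), Wang, Wu, Salakhutdinov and Kakade (2021) and Perdomo et al. (2022) study geometric amplification in offline learning under distribution shift. In our examples there is only one action at the stages $t\ge2$, so the data there are on-policy and the pooled algorithm is stable. The instability comes from the difference between an average of inverses and the inverse of an average, which Dereziński and Mahoney (2019) call inversion bias.

The closest result is Theorem 2 of WWL. We enlarge its range of $m$ quadratically, extend the upper bound to all $m$, and prove a matching lower bound. We know of no earlier lower bound for DKRR-DTR.

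Our upper bound adapts the leave-one-out argument of Mourtada and Rosasco (2022). Its main additional ingredient is to measure errors in a norm defined by the expected local resolvent. The resulting stability estimate is uniform over label vectors. This is needed because the same trajectories generate both the inputs and the fitted labels.

## 3. Kernel-Based Distributed Q-Learning and Its Instability

Split the records at random into blocks $D_1,\dots,D_m$ of size $N=n/m$. Let $\mathcal H_t$ be the reproducing kernel Hilbert space of a kernel $K_t$. Starting from $\overline Q_{T+1}=0$, DKRR-DTR performs three steps for $t=T,\dots,1$.

- *Labels:* Set $y_{i,t}=R_{i,t}+\max_a\overline Q_{t+1}(h_{i,t+1},a)$.
- *Local fits:* Let $Q_{j,t}$ minimize $N^{-1}\sum_{i\in D_j}(f(x_{i,t})-y_{i,t})^2+\lambda\|f\|^2$ over $\mathcal H_t$.
- *Synchronization:* Set $\overline Q_t=m^{-1}\sum_jQ_{j,t}$.

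The output $\overline\pi$ is greedy with respect to the $\overline Q_t$. The case $m=1$ is called KRR-DTR. The central parameter of our analysis is
$$\gamma=\max\{1,1/(\lambda N)\},$$
which equals $\max\{1,m/m_*\}$ when $\lambda=\lambda_n$.

To see the mechanism informally, suppose that $\epsilon=\sqrt{\lambda N}$ is small. Take two states $A$ and $B$, each of probability about $1/N$. Let a scalar feature equal $\epsilon$ at $A$, $1$ at $B$, and $0$ elsewhere. If the label is $y$ at $A$ and $0$ at $B$, a machine holding $n_A$ and $n_B$ copies of these states predicts
$$\frac{\epsilon n_A}{n_B+\epsilon^2n_A+\epsilon^2}\,y\qquad\text{at }B.$$
The pooled fit predicts about $\epsilon y$. However, a constant fraction of the machines hold $A$ but not $B$, and these predict at least $y/(2\epsilon)$. The average therefore has order $\sqrt\gamma\,y$.

A machine working alone would never use this extrapolation, since none of its patients visits $B$. Synchronization delivers it to the machines that do hold $B$, where it becomes a label and can be amplified again.

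## 4. Theoretical Behaviors

Fix $T\ge1$, $r\in[1/2,1]$, $s\in(0,1]$, $\mu\ge2$ and $C_0\ge4$. Let $L_t$ be the integral operator of $K_t$ with respect to $P_t$. We use the four assumptions of WWL, with the scale constants set to one. Each is required at every stage.

**Assumption 1.** The state space is compact, $\mathcal A_t$ is finite, $|R_t|\le1$, and $K_t$ is a Mercer kernel with $K_t(x,x)\le1$.

**Assumption 2.** $p_t(a\mid h_t)\ge1/\mu$ for all $a\in\mathcal A_t$.

**Assumption 3.** $Q^*_t=L_t^rg_t$ with $\|g_t\|_{L^2(P_t)}\le1$.

**Assumption 4.** $\mathcal N_t(\eta):=\mathrm{Tr}\,(L_t(L_t+\eta)^{-1})\le C_0\eta^{-s}$ for all $\eta>0$.

Let $\mathcal P$ be the class of problems (laws, rewards and kernels) that satisfy these assumptions, and define
$$\mathcal R(n,m,\lambda)=\sup_{\mathcal P}E\,\mathrm{Err}(\overline\pi).$$
Unless stated otherwise, $c$, $C$, $n_0$ and the constants in $\asymp$ depend only on $T,r,s,\mu,C_0$.

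**Theorem 1.** *Let $n\ge n_0$, let $m$ divide $n$, and let $\lambda_n\le\lambda\le1$. Put*
$$\mathcal E=\lambda^r\gamma^{\,r-1+T/2},\qquad 
\Phi(u)=\min\left\{\frac{u}{\sqrt{\lambda N^{2-s}}},\ \Big(\frac{u^2}{\lambda N^{1/s}}\Big)^{\frac s{1+s}}\right\}.$$
*Then*
$$\mathcal R(n,m,\lambda)\asymp\min\{1,\ \mathcal E+\Phi(\mathcal E)\}.$$

For $T\ge2$ and $\gamma>1$, the formula can be read as follows. The last stage makes an error of size $N^{-r}$, and each of the $T-2$ intermediate stages multiplies it by $\sqrt\gamma$. The first stage then either spreads the result over most patients, which costs $\mathcal E$, or amplifies it once more on a subgroup, which costs $\Phi(\mathcal E)$.

**Corollary 1.** *Let $\lambda=\lambda_n$, so that $\gamma=\max\{1,m/m_*\}$.*

1. *If $T\ge2$ or $r>1/2$, then $\mathcal R=O(n^{-r/(2r+s)})$ if and only if $m=O(m_*)$. If $T=1$ and $r=1/2$, the condition is instead $m=O(n^{1-1/((1+s)(2-s))})$.*
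2. *If $s=1$, then $\mathcal R\asymp\min\{1,n^{-r/(2r+1)}\gamma^{\,r+(T-1)/2}\}$.*
3. *If $s<1$ and $T\ge2+2r/(1-s)$, then $\mathcal R\asymp\min\{1,n^{-r/(2r+s)}\gamma^{\,r-1+T/2}\}$.*

In case 3, the algorithm is uniformly consistent exactly when
$$m=o\big(m_*\,n^{2r/((2r+s)(T+2r-2))}\big).$$
Thus the range of exponents between losing the rate and losing consistency has width of order $1/T$.

Our next theorem shows what tuning can achieve.

**Theorem 2.** *Let $T\ge2$, $n\ge n_0$ and $m\ge m_*$, and allow a separate ridge $\lambda_t$ at each stage. There is a problem in $\mathcal P$ on which, with probability at least $1/2$,*
$$\inf_{\lambda_1,\dots,\lambda_T>0}\mathrm{Err}(\overline\pi)\ge c\,(m/n)^r.$$
*Conversely, $\mathcal R(n,m,m/n)\le C(m/n)^r$.*

The infimum is taken after the data are drawn, so it covers every data-driven choice of the $\lambda_t$. For $m\ge m_*$, the ridge $m/n$ is therefore optimal in the worst case.

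## 5. Two Examples

The kernels that attain Theorem 1 depend on $n$, $m$ and $\lambda$. The examples below show that the instability also occurs with a standard kernel, and on a fixed problem.

### 5.1. A three-state chain with the Gaussian kernel

Let $T\ge3$ and $\epsilon=\sqrt{\lambda N}$. At stage 1 there is one state, $a_1$ is uniform on $\{0,1\}$, and $K_1=1_{\{a_1=a_1'\}}$. Later stages have one action, the states $\{0,\epsilon,1\}$, and the kernel $K(s_t,s_t')=e^{-(s_t-s_t')^2/2}$.

If $a_1=0$, then $s_2=0$. If $a_1=1$, then $s_2$ equals $\epsilon$ or $1$ with probability $2/(N+2)$ each, and $0$ otherwise. Afterwards the state moves by
$$0\xrightarrow{\ \text{probability }1/N\ }\epsilon\longrightarrow1\longrightarrow0,$$
and otherwise stays at $0$. For every $t\ge2$, the state $s_t$ has the stationary law $(N,1,1)/(N+2)$.

Let $\psi=(K(1,\cdot)-e^{-1/2}K(0,\cdot))/N$. The only nonzero rewards are
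$$R_1=\tfrac14\,1_{\{a_1=0\}},\qquad R_{T-1}=\psi(s_T),\qquad R_T=-\psi(s_T).$$
Every patient's total outcome is thus exactly $1/4$ under treatment $0$ and exactly $0$ under treatment $1$.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Suppose that $\min\{m,N\}\ge C\log(nT)$ and $(c\gamma)^{T-2}\ge N^4$. Then the problem above lies in $\mathcal P$, and with probability at least $1-1/n$:*

1. *DKRR-DTR chooses treatment $1$, so that $\mathrm{Err}(\overline\pi)=1/4$.*
2. *KRR-DTR with the same $\lambda$ chooses treatment $0$ on the pooled data and on each single block. So does the average of the $m$ Q-functions computed without communication.*

For $\lambda=1/n$ and $m=\sqrt n$, seven stages suffice when $n$ is large. For the ridge $\lambda_n$, a sufficiently large constant multiple of $m_*$ machines causes failure at $T=2+\lceil4\log n\rceil$.

### 5.2. A fixed problem

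**Theorem 4.** *Let $\zeta>0$ and $T>2+4/\zeta$. There is a problem in $\mathcal P$, independent of $n$, $m$ and $\lambda$, on which $\Pr\{\mathrm{Err}(\overline\pi)=1/4\}\to1$ whenever $m\to\infty$, $N\to\infty$ and $0<\lambda\le N^{-1-\zeta}$.*

Taking $\lambda=\lambda_n$ covers $m\asymp n^\beta$ for every $\beta\in(\frac{2r+s-1}{2r+s},1)$. So no larger exponent than that of $m_*$ can guarantee even consistency for all horizons.

## 6. Conclusion

The restriction on $m$ in WWL's theorem can be relaxed to $m=O(m_*)$. With two or more stages it can be relaxed no further, whatever the ridges. Beyond this limit, synchronization can turn the bias of averaging into an error that grows geometrically with the horizon.

These are results about DKRR-DTR, not minimax bounds over all algorithms. We have not optimized the dependence of the constants on $T$ and $\mu$. Stronger assumptions, such as bounded eigenfunctions, can permit more machines. Finally, the algorithm does not truncate its labels. Remark 1 shows that amplification survives truncation up to the level $N^{(s-1)/2}$, but we do not determine the error of that variant.

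## Appendix. Proofs

### A.1. Operator representation and an adapted norm

In Sections A.1–A.3 we assume $\lambda_n\le\lambda\le1$ and drop the stage index when possible. Unmarked norms and inner products are those of $\mathcal H$. Write $K_x=K(x,\cdot)$, so that $L=E[K_X\otimes K_X]$ and $\|f\|_{L^2}^2=\langle f,Lf\rangle$. Assumption 3 gives $Q^*=L^{r-1/2}g$ for some $g\in\mathcal H$ with $\|g\|\le1$. In particular $|Q^*|\le1$.

Put $\tau=\gamma\lambda=\max\{\lambda,1/N\}$ and
$$L_{D_j}=\frac1N\sum_{i\in D_j}K_{x_i}\otimes K_{x_i},\quad G_j=(L_{D_j}+\lambda)^{-1},\quad \widehat G=\frac1m\sum_jG_j,\quad \overline G=E\,G_1.$$
The averaged fit to labels $y\in\mathbb R^n$ is
$$\mathsf Sy=\frac1n\sum_j\sum_{i\in D_j}y_iG_jK_{x_i}.$$
We measure errors in the norm $\|f\|_*=\|\overline G^{-1/2}f\|$.

**Lemma 1.** *We have $(L+\lambda)^{-1}\preceq\overline G\preceq5\gamma(L+\tau)^{-1}$. Consequently $\langle f,(L+\lambda)f\rangle\le5\gamma\|f\|_*^2$.*

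**Proof.** The first inequality is operator convexity of the inverse. For the second, let $F=(L_{D_1}+\tau)^{-1}$. Since $G_1\preceq\gamma F$, it suffices to prove $EF\preceq5(L+\tau)^{-1}$.

We begin as in Mourtada and Rosasco (2022, Lemma 3). Let $A=NF^{-1}$ and $A_+=A+K_X\otimes K_X$, where $X$ is an independent input. The Sherman–Morrison formula gives $A^{-1}K_X=(1+\ell)A_+^{-1}K_X$, with $\ell=\langle K_X,A^{-1}K_X\rangle\le1/(N\tau)\le1$. By exchangeability,
$$E[A^{-1}LA^{-1}]\preceq\frac4{N+1}E[A_+^{-1}(A_+-N\tau)A_+^{-1}]\preceq\frac4NE\,A^{-1}.$$
Thus $E[FLF]\preceq4EF$. Since $\tau F^2\preceq F$, Jensen's inequality yields
$$(EF)(L+\tau)(EF)\preceq E[F(L+\tau)F]\preceq5EF.$$
Multiplying by $(EF)^{-1}$ on both sides and inverting completes the proof. $\square$

Passing from $\|\cdot\|_*$ to $L^2$ costs a factor $\sqrt\gamma$. Treatment decisions require only a truncated $L^1$ bound, which can be cheaper.

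**Lemma 2.** *Every $f\in\mathcal H$ satisfies $\int\min\{1,|f|\}\,dP\le C(u+\Phi(u))$, where $u=\|f\|_*$.*

**Proof.** By Lemma 1 we may assume $\lambda N<1$, and clearly also $0<u\le1$. Fix an integer $J>1/s$. Split $D_1$ into pieces $I_1,\dots,I_J$ of size $N'=\lfloor N/(J+1)\rfloor$, possibly empty, and a remainder $I_0$ of size at least $N/(J+1)$. Define
$$A_k=\sum_{i\in I_k}K_{x_i}\otimes K_{x_i},\quad \ell_k(x,\eta)=\langle K_x,(A_k+N\eta)^{-1}K_x\rangle,\quad \omega(x)=E\min_{1\le k\le J}\ell_k(x,\lambda).$$

*Step 1: a bound on any measurable set $U$.* Put $\chi=1_U\operatorname{sign}f$ and $v=\int\chi(x)K_x\,dP$. Let $v_0$ be the empirical version of $v$ on $I_0$. For all $g$,
$$\langle v_0,g\rangle^2\le(J+1)\langle g,G_1^{-1}g\rangle,$$
so $\langle v_0,G_1v_0\rangle\le J+1$. Also $G_1\preceq G':=N(A_1+\dots+A_J+N\lambda)^{-1}$, and $G'$ is independent of $v_0$. Hence
$$E\langle v-v_0,G_1(v-v_0)\rangle\le\frac1{|I_0|}\int_UE\langle K_x,G'K_x\rangle\,dP\le(J+1)\int_U\omega\,dP.$$
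Combining these estimates gives
$$\int_U|f|\,dP=\langle f,v\rangle\le u\langle v,\overline Gv\rangle^{1/2}\le Cu\Big(1+\int_U\omega\,dP\Big)^{1/2}.\tag{1}$$

*Step 2: the first entry of $\Phi$.* Let $X\sim P$ be independent of the data, and put $A_+=A_1+K_X\otimes K_X$. Note that $N/(J+1)\le N'+1\le N$. Sherman–Morrison, exchangeability and concavity give
$$E\frac{\ell_1(X,\eta)}{1+\ell_1(X,\eta)}=\frac{E\,\mathrm{Tr}[A_+(A_++N\eta)^{-1}]}{N'+1}\le\frac{\mathcal N(\eta)}{N'+1}\le\frac{C\eta^{-s}}N.\tag{2}$$
We have $\ell_1(x,\lambda)\le z\,\ell_1(x,z\lambda)$ for $z\ge1$, and $\ell_1(x,1/N)\le1$. Taking $z=\gamma$ therefore gives $\int\omega\,dP\le C/(\lambda N^{2-s})$. Now (1), applied to the whole space, proves the bound with the first entry of $\Phi$. The two entries coincide when $s=1$.

*Step 3: the second entry, for $s<1$.* Let $F_x(z)=\Pr\{\ell_1(x,\lambda)>z\}$ and $a=\lambda^{-s}/N$. By (2), $\int F_x(z)\,dP\le Caz^{-s}$ for $z\ge1$. Independence of the pieces gives
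$$\omega(x)=\int_0^\infty F_x(y)^J\,dy\le z+z\Big(\sum_{i\ge0}2^{i/J}F_x(2^iz)\Big)^J.$$
If $\omega(x)>2z$, the inner sum exceeds $1$. Since $1/J<s$, Markov's inequality gives $P(\omega>2z)\le Caz^{-s}$.

For $U=\{\omega\le2z\}$, integrating this tail bound gives $\int_U\omega\,dP\le2+Caz^{1-s}$. By (1),
$$\int\min\{1,|f|\}\,dP\le C\big(az^{-s}+u+u\sqrt{az^{1-s}}\big).$$
If $a\le u^2$, take $z=1$ to obtain $Cu$. Otherwise take $z=(a/u^2)^{1/(1+s)}$. The first and third terms then both equal the second entry of $\Phi(u)$. $\square$

### A.2. Concentration of the averaged resolvent

We use the following consequence of the intrinsic-dimension Bernstein inequality (Tropp 2015, Theorem 7.7.1; see Minsker 2017 for the passage to Hilbert spaces).

**Lemma 3.** *Let $Z_1,\dots,Z_k$ be i.i.d. centered self-adjoint Hilbert–Schmidt operators with $\|Z_i\|\le b$, $\|EZ_i^2\|\le b$ and $E\|Z_i\|_{HS}^2\le bd$. Then*
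$$\Pr\Big\{\Big\|\frac1k\sum_iZ_i\Big\|>\frac12\Big\}\le8(1+d)e^{-k/(10b)}.$$

Define
$$\widetilde L=\frac1n\sum_i\sum_ap(a\mid h_i)\,K_{(h_i,a)}\otimes K_{(h_i,a)}.$$
Individual resolvents need not concentrate when $\lambda N<1$, but their average does.

**Lemma 4.** *For $n\ge n_0$, with probability at least $1-1/n$, we have $\widetilde L\preceq2(L+\lambda)$ and $\widehat G\preceq2\overline G$.*

**Proof.** Let $X_1,\dots,X_k$ be i.i.d. positive operators with mean $L$ and trace at most one. Suppose that $\eta\ge1/n$ and $k\eta\ge60\log n$. Apply Lemma 3 to $(L+\eta)^{-1/2}(X_i-L)(L+\eta)^{-1/2}$, with $b=1/\eta$ and $d=n$. With probability at least $1-16n^{-5}$,
$$\tfrac12(L+\eta)\preceq\frac1k\sum_iX_i+\eta\preceq\tfrac32(L+\eta).\tag{3}$$
Since $n\lambda\ge m_*$ and $m_*$ is a positive power of $n$, the choice $k=n$, $\eta=\lambda$ proves the first assertion.

If $m\le\log^3n$, apply (3) to every block with $\eta=\lambda$. This gives $G_j\preceq2(L+\lambda)^{-1}\preceq2\overline G$ for all $j$.

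If $m>\log^3n$, let $\Omega_j$ be the event (3) for block $j$ with $\eta=60\tau\log n$. On this event,
$$L_{D_j}+\lambda\succeq\frac\lambda\eta(L_{D_j}+\eta)\succeq\frac{\lambda}{2\eta}(L+\lambda).$$
By Lemma 1, $W_j:=\overline G^{-1/2}G_j\overline G^{-1/2}\preceq b_1:=120\gamma\log n$ on $\Omega_j$.

The operator $Y_j=W_j-I$ is centered. Since $\|G_j-\lambda^{-1}I\|_{HS}\le\lambda^{-2}$ and $\|\overline G^{-1}\|\le2$, we always have $\|Y_j\|_{HS}\le4n^2$. Hence $\|E[Y_j1_{\Omega_j}]\|\le64n^{-3}\le1/2$. Also $Y_j^21_{\Omega_j}\preceq b_1W_j+I$.

Lemma 3 therefore applies to $Z_j=Y_j1_{\Omega_j}-E[Y_j1_{\Omega_j}]$, with $b=2b_1$ and $d=16n^4$. Because $m/\gamma=\min\{m,n\lambda\}\ge\log^3n$, its failure probability is $o(1/n)$. So is the probability that some $\Omega_j$ fails. Outside these events, $m^{-1}\sum_jY_j\preceq I$, which is the second assertion. $\square$

### A.3. Error decomposition for DKRR-DTR

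Write $\delta_t=\overline Q_t-Q^*_t$. Let $\Omega$ be the event that the conclusions of Lemma 4 hold at every stage.

**Proposition 1.** *For every $t$,*
$$E[\|\delta_t\|_*1_\Omega]\le C\lambda^r\gamma^{\,r-1/2+(T-t)/2}\le C\mathcal E.$$

**Proof.** Decompose the labels as $y_i=Q^*_t(x_i)+\xi_i+d_i$, where
$$d_i=\max_a\overline Q_{t+1}(h_{i,t+1},a)-\max_aQ^*_{t+1}(h_{i,t+1},a).$$
Given the stage-$t$ inputs, the $\xi_i$ are independent and centered, with variance at most $4$. We have
$$\delta_t=-\lambda\widehat GQ_t^*+\mathsf S\xi+\mathsf Sd.$$

*Approximation error.* On $\Omega$, Lemma 1 and Assumption 3 give
$$\|\lambda\widehat GQ^*_t\|_*\le2\lambda\|\overline G^{1/2}Q_t^*\|\le2\lambda\sqrt{5\gamma}\,\tau^{r-1}=2\sqrt5\,\lambda^r\gamma^{r-1/2}.$$

*Sample error.* Note that $E[G_1L_{D_1}G_1]=\overline G-\lambda EG_1^2\preceq\overline G-\lambda\overline G^2$. Lemma 1 and $\lambda\ge\lambda_n$ then give
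$$E\|\mathsf S\xi\|_*^2\le\frac4n\mathrm{Tr}(I-\lambda\overline G)\le\frac{4\mathcal N(\lambda)}n\le4C_0\lambda^{2r}.$$

*Multi-stage error.* Write $\|d\|_n^2=n^{-1}\sum_id_i^2$. For every $g\in\mathcal H$, Cauchy–Schwarz gives
$$\langle g,\mathsf Sd\rangle^2\le\|d\|_n^2\cdot\frac1m\sum_j\langle g,G_jL_{D_j}G_jg\rangle\le\|d\|_n^2\langle g,\widehat Gg\rangle.$$
Thus $\|\mathsf Sd\|_*^2\le2\|d\|_n^2$ on $\Omega$, simultaneously for all vectors $d$. Assumption 2 and Lemmas 1 and 4 at stage $t+1$ give
$$\|d\|_n^2\le\frac1n\sum_i\sum_a\delta_{t+1}(h_{i,t+1},a)^2\le\mu\langle\delta_{t+1},\widetilde L_{t+1}\delta_{t+1}\rangle\le10\mu\gamma\|\delta_{t+1}\|_*^2.$$

Altogether,
$$E[\|\delta_t\|_*1_\Omega]\le C\lambda^r\gamma^{r-1/2}+\sqrt{20\mu\gamma}\,E[\|\delta_{t+1}\|_*1_\Omega].$$
Since $\delta_{T+1}=0$, backward induction completes the proof. $\square$

### A.4. Hard problems

In all constructions, $a_1$ is uniform on $\{0,1\}$ and later stages have one action, so Assumption 2 holds. Since $\sigma/(\sigma+\eta)\le(\sigma/\eta)^s$, Assumption 4 holds whenever the eigenvalues of each $L_t$ satisfy $\sum_i\sigma_i^s\le4$. A shorter problem is extended to $T$ stages by zero rewards and zero kernels.

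Write $\epsilon^2=\lambda N$, and let $\mathbf u_i$ denote the coordinate vectors. In this subsection, the stage-1 kernel associated with a feature map $\phi$ is
$$K_1((z,a),(z',a'))=1_{\{a=a'=0\}}+1_{\{a=a'=1\}}\,\phi(z)^\top\phi(z').\tag{4}$$
Let $n_j(z)$ count the records in $D_j$ with $s_1=z$ and $a_1=1$.

**Lemma 5.** *Let $w=k^{-1/2}(1,\dots,1)^\top\in\mathbb R^k$ and $M=\mathrm{diag}(d_i+\epsilon^2)+\epsilon^2vww^\top$, where $d_i,v\ge0$. Then*
$$(\epsilon^2M^{-1}w)_i\ge\frac{1_{\{d_i=0\}}}{(1+v)\sqrt k}.$$

**Proof.** With $\Lambda=\mathrm{diag}(d_i+\epsilon^2)$, we have $M^{-1}w=\Lambda^{-1}w/(1+\epsilon^2vw^\top\Lambda^{-1}w)$. The denominator is at most $1+v$. $\square$

**Proposition 2.** *For all $T\ge1$ and $\lambda\le1$,*
$$\mathcal R\ge c\lambda^r\gamma^{r-1/2}\big(1+(\lambda N^{2-s})^{-1/2}\big).$$

**Proof.** Use one stage with states $0,1,\dots,k$, where $k=\lfloor N^s\rfloor$. Each state $i\ge1$ has probability $1/(32N)$. In (4), take $\phi(i)=\mathbf u_i$ and $\phi(0)=\sqrt\lambda\,w/8$. All but two eigenvalues are at most $1/N$, so $\sum_i\sigma_i^s\le3$. The vector $w$ is an eigenvector with eigenvalue at least $\tau/256$.

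Put $\theta=\frac14(\tau/256)^{r-1/2}$ and fix $z^\circ\in\{0,1\}$. Treatment $1$ has reward $q(z)=\theta w^\top\phi(z)$, and treatment $0$ has the constant reward $q(z^\circ)/2$. Assumptions 1 and 3 then hold.

The local coefficient vector for treatment $1$ is $\theta(w-\epsilon^2M^{-1}w)$, where $d_i=n_j(i)$ and $v=n_j(0)/(64N)$. By Lemma 5, its $i$th coordinate is at most $\theta k^{-1/2}(1/64+n_j(i))$. Hence, for each state $z$, we have $\overline Q_1(z,1)\le X_zq(z)$ for a random variable $X_z\ge0$ of mean $1/32$. In particular $\Pr\{X_z\ge1/8\}\le1/4$.

With probability at least $1/2$, at least half of the records receive treatment $0$. Since $\lambda\le1$, we then have $\overline Q_1(z,0)\ge q(z^\circ)/8$.

Each state with $q(z)=q(z^\circ)$ is therefore treated wrongly with probability at least $1/4$, at a cost of $q(z^\circ)/2$. The choice $z^\circ=0$ gives $\mathcal R\ge c\sqrt\lambda\,\theta$, and the choice $z^\circ=1$ gives $\mathcal R\ge c\sqrt k\,\theta/N$. These are the two claimed terms. $\square$

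The next proposition contains the amplification.

**Proposition 3.** *Let $T\ge2$, $\gamma>1$, $\lambda\ge\lambda_n$ and $n\ge n_0$, and put $B=\mathcal E/\sqrt\lambda$. Let the integer $1\le k_1\le N$ and the number $\rho\in(0,1]$ satisfy $k_1(\rho^2/N)^s\le1$. Then*
$$\mathcal R\ge c\min\{1,\mathcal E\}\qquad\text{and}\qquad\mathcal R\ge c\,\frac{k_1}N\min\Big\{1,\frac{\rho B}{\sqrt{k_1}}\Big\}.$$

**Proof.** *Step 1: the problem.* Put $\rho_1=\rho$. For $t\ge2$, put $k_t=\lfloor N^s\rfloor$ and $\rho_t=1$. The rare states are the pairs $(t,i)$ with $t\le T$ and $i\le k_t$. Each has initial probability $p=1/(2TN)$. The remaining probability, at least $1/2$, belongs to a state $0$.

If $a_1=1$, the patient keeps the initial state throughout. If $a_1=0$, the patient moves to $0$ and stays there.

Let $w_t=k_t^{-1/2}(1,\dots,1)^\top$. Define features in $\mathbb R^{k_t}$ by
$$\phi_t(t,i)=\rho_t\mathbf u_i,\qquad\phi_t(t+1,i')=\frac{\epsilon\,w_t}{\sqrt{k_{t+1}}}\quad(t<T),\qquad\phi_1(0)=\sqrt\lambda\,w_1,$$
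with all other values zero. Use (4) at stage 1, and $K_t=\phi_t(s_t)^\top\phi_t(s_t')$ afterwards. Apart from at most two eigenvalues, the nonzero eigenvalues of $L_t$ equal $\rho_t^2p/2$. Hence $\sum_i\sigma_i^s\le3$.

Let $\theta=\frac12(p/2)^{r-1/2}$ and $\psi=\theta w_T^\top\phi_T$, and fix $0<\Delta\le1/4$. Pay $\Delta1_{\{a_1=0\}}$ at stage 1, $\psi(s_T)$ at stage $T-1$, and $-\psi(s_T)$ at stage $T$. When $T=2$ the first two payments are added. Then
$$Q_T^*=-\psi,\qquad Q_t^*=0\quad(1<t<T),\qquad Q_1^*=\Delta1_{\{a_1=0\}},$$
so the problem lies in $\mathcal P$.

*Step 2: a good event.* For distinct rare states $z,z'$,
$$\Pr\{n_j(z)\ge1,\ n_j(z')=0\}\ge\frac{Np}2(1-p)^{N-1}\ge\frac1{8T}.$$
There are at most $(Tn)^2$ such pairs, and $m>n\lambda\ge m_*$. By Hoeffding's inequality, with probability at least $1/2$, every pair shows this pattern in at least a fraction $c_0=1/(16T)$ of the blocks. We work on that event.

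*Step 3: the recursion.* Let $\beta_t\in\mathbb R^{k_t}$ be the coefficient vector of $\delta_t$, taken for treatment $1$ when $t=1$. We claim that
$$\beta_{t,i}\ge\frac{b_t}{\sqrt{k_t}}\quad\text{for all }i,\qquad\text{where } b_T=c_0\theta,\quad b_t=\frac{c_0}{3\epsilon}\,b_{t+1}.\tag{5}$$
At stage $T$, the local error has coordinates $\theta k_T^{-1/2}\epsilon^2/(n_j(T,i)+\epsilon^2)$. Averaging proves (5) for $t=T$.

For $t<T$, a record with $a_1=1$ has label $\delta_{t+1}(s_{t+1})$. This label is $\beta_{t+1,i'}$ at the state $(t+1,i')$. It is zero at every other state where $\phi_t\ne0$. Put
$$\nu_j=k_{t+1}^{-1}\sum_{i'}n_j(t+1,i').$$
The local normal equations are $M\beta=\kappa_jw_t$, with $\kappa_j\ge\epsilon\nu_jb_{t+1}$. Here $M$ has the form in Lemma 5, with $d_i=\rho_t^2n_j(t,i)$ and $v\le\nu_j+1$. The $i$th local coefficient is therefore at least
$$\frac{b_{t+1}}{\epsilon\sqrt{k_t}}\,\frac{\nu_j}{2+\nu_j}\,1_{\{n_j(t,i)=0\}}\ \ge\ \frac{b_{t+1}}{3\epsilon\sqrt{k_t}}\cdot\frac1{k_{t+1}}\sum_{i'}1_{\{n_j(t+1,i')\ge1,\ n_j(t,i)=0\}}.$$
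The inequality holds because $x/(2+x)$ is increasing and is at least $x/3$ on $[0,1]$. Averaging over $j$ proves (5).

*Step 4: the decisions.* By (5), $b_1\asymp N^{1/2-r}\gamma^{(T-1)/2}=B$. Moreover,
$$\overline Q_1(0,1)\ge\sqrt\lambda\,b_1,\qquad\overline Q_1((1,i),1)\ge\frac{\rho b_1}{\sqrt{k_1}},\qquad\overline Q_1(z,0)\le\Delta.$$
With $\Delta=\frac14\min\{1,\sqrt\lambda\,b_1\}$, the state $0$ receives the wrong treatment. With $\Delta=\frac14\min\{1,\rho b_1/\sqrt{k_1}\}$, all states $(1,i)$ do. Each wrong treatment costs $\Delta$, which gives the two bounds. $\square$

**Remark 1.** Suppose that $\overline Q_{t+1}$ is truncated to $[-1,1]$ when the labels are formed. The same proof gives (5) with $\min\{b_{t+1},\sqrt{k_{t+1}}\}$ in place of $b_{t+1}$. The worst-case error is then still at least $c\min\{\mathcal E,N^{(s-1)/2}\}$.

### A.5. Deriving the generalization errors

**Proof of Theorem 1.** *Upper bound.* Telescoping the value functions, as in Murphy (2005), gives
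$$\mathrm{Err}(\overline\pi)=\sum_tE_{\overline\pi}\big[\max_aQ_t^*(h_t,a)-Q_t^*(h_t,\overline\pi_t(h_t))\big].$$
Each bracket is at most $2$ and at most $\sum_a|\delta_t(h_t,a)|$. By Assumption 2, the law of $h_t$ under any regime has density at most $\mu^{t-1}$ with respect to its law in the data. Hence
$$\mathrm{Err}(\overline\pi)\le2\sum_t\mu^t\int\min\{1,|\delta_t|\}\,dP_t.$$
The function $\Phi$ is increasing and concave, with $\Phi(0)=0$. Lemma 2, Proposition 1 and Jensen's inequality therefore give $E[\mathrm{Err}(\overline\pi)1_\Omega]\le C(\mathcal E+\Phi(\mathcal E))$. Since $\mathrm{Err}\le2T$ always, the complement of $\Omega$ contributes at most $2T^2/n\le C\mathcal E$.

*Lower bound.* Proposition 2 settles the case $T=1$. It also settles the case $\gamma=1$, where $\Phi(\mathcal E)\le\mathcal E=\lambda^r$.

In the remaining case, Proposition 3 gives $\mathcal R\ge c\min\{1,\mathcal E\}$, and
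$$\Phi(\mathcal E)=\min\{BN^{s/2-1},\ (B^2N)^{s/(1+s)}/N\}.$$
If $B^2\le N^s$, take $k_1=\lfloor N^s\rfloor$ and $\rho=1$. This gives $\mathcal R\ge cBN^{s/2-1}\ge c\,\Phi(\mathcal E)$.

If $B^2>N^s$, take
$$k_1=\big\lceil\min\{N,(B^2N)^{s/(1+s)}\}\big\rceil\ge N^s,\qquad\rho^2=Nk_1^{-1/s}\le1.$$
Then $\rho^2B^2/k_1\ge2^{-(1+s)/s}$, so $\mathcal R\ge ck_1/N\ge c\min\{1,\Phi(\mathcal E)\}$. $\square$

**Proof of Corollary 1.** We always have $\Phi(\mathcal E)\le\sqrt\gamma\,\mathcal E$. The exponent of $\gamma$ in $\mathcal E$ is positive unless $T=1$ and $r=1/2$. In that exceptional case, $\mathcal E=\sqrt\lambda$ and $\Phi(\mathcal E)=N^{s/2-1}$. This proves part 1.

For part 2, note that $\Phi(u)=u/\sqrt{\lambda N}$ when $s=1$.

For part 3, if $\lambda N^{2-s}\ge1$, then $\Phi(\mathcal E)\le\mathcal E$. Otherwise $\gamma>N^{1-s}$, so $\mathcal E=N^{-r}\gamma^{T/2-1}\ge1$. $\square$

**Proof of Theorem 2.** The upper bound is Theorem 1 with $\lambda=1/N$.

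For the lower bound, use two stages. The initial states $\diamond$, $*$ and $0$ have probabilities $1/2$, $1/(4N)$ and the remainder. Put
$$\sigma=\frac1{32N},\qquad b=\frac{\sigma^r}8,\qquad\theta=\frac12(8N)^{1/2-r},\qquad\Delta=\frac\theta{61\sqrt N}.$$
Define stage-1 features and a function $q$ by the following table.

| $(s_1,a_1)$ | $(\diamond,0)$ | $(\diamond,1)$ | $(0,0)$ or $(*,0)$ | $(*,1)$ | $(0,1)$ |
|---|---|---|---|---|---|
| feature | $\mathbf u_1$ | $\sqrt\sigma\,\mathbf u_2$ | $\mathbf u_3$ | $\mathbf u_4$ | $\mathbf u_4/\sqrt N$ |
| $q$ | $b$ | $2b$ | $\Delta$ | $0$ | $0$ |

Let $K_1$ be the inner product of these features. Let $s_2$ be the indicator of $(s_1,a_1)=(*,1)$, and put $K_2=s_2s_2'$, $R_1=q+\theta s_2$ and $R_2=-\theta s_2$. Then $Q_1^*=q$. The eigenvalues of $L_1$ on $\mathbf u_1,\mathbf u_2,\mathbf u_3$ are $1/4,\sigma/4,1/4$, and the eigenvalue of $L_2$ is $1/(8N)$. So the problem lies in $\mathcal P$.

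A block contains $(*,1)$ with probability between $1-e^{-1/8}>0.11$ and $1/8$. With probability tending to one, the fraction of such blocks lies in $[1/10,1/2]$, and at least $n/5$ records start with $(\diamond,0)$. This event does not depend on the ridges, and on it there are two cases.

If $\lambda_1\ge1/N$, then
$$\overline Q_1(\diamond,1)\le\frac{2b\sigma}{\lambda_1}\le\frac b{8(1+\lambda_1)}<\frac b{5(1+\lambda_1)}\le\overline Q_1(\diamond,0).$$
The error is thus at least $b/2$.

If $\lambda_1<1/N$, observe that the label at $(*,1)$ is at least $\theta/2$ for every $\lambda_2$, because at least half of the blocks fit zero at stage 2. Every block containing $(*,1)$ therefore has a $\mathbf u_4$-coefficient of at least $\theta/6$. The other blocks have coefficient zero. Hence
$$\overline Q_1(0,1)\ge\frac{\theta}{60\sqrt N}>\Delta\ge\overline Q_1(0,0),$$
and the error is at least $\Delta/4$.

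Both $b$ and $\Delta$ have order $N^{-r}$. $\square$

### A.6. Proofs for the examples

**Proof of Theorem 3.** All constants in this proof are absolute. By the hypotheses, we may take $\epsilon$ smaller and $N$ larger than any fixed constant.

All kernels have rank at most three. Also $\psi=L_Tg$, where
$$g=\frac1N\Big(\frac{1_{\{s_T=1\}}}{P(s_T=1)}-e^{-1/2}\frac{1_{\{s_T=0\}}}{P(s_T=0)}\Big),\qquad\|g\|_{L^2}\le1.$$
Moreover $Q_1^*=L_1(\frac121_{\{a_1=0\}})$, and the intermediate $Q_t^*$ vanish. So Assumption 3 holds with $r=1$, and hence with every smaller $r$. The problem lies in $\mathcal P$.

*Step 1: a good event.* Let $n_{j,t}(u)$ count the records of $D_j$ with $s_t=u$. With probability at least $1-1/n$, the following hold for all $2\le t\le T$.

- In every block, $n_{j,t}(0)\ge N/4$, and each value of $a_1$ occurs at least $N/4$ times.
- The averages over $j$ of $n_{j,t}(\epsilon)$ and of $n_{j,t}(1)$ lie in $[1/2,2]$.
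- At stage $t$, at least $m/20$ blocks contain only the state $0$, and at least $m/20$ contain $\epsilon$ but not $1$.

Indeed, both patterns in the last item have probability at least $(N/(N+2))^N\ge e^{-2}$. Chernoff bounds then give a total failure probability of at most $CT(me^{-cN}+e^{-cm})$.

*Step 2: local fits.* For $u\in\{0,\epsilon,1\}$, let $g_u$ be the indicator of $u$ on these three states. It equals $e^{(u^2-x^2)/2}$ times a quadratic Lagrange polynomial in $x$ whose coefficients are $O(1/\epsilon)$. The function $x^ie^{-x^2/2}$ has norm at most $\sqrt{i!}$, so $\|g_u\|\le C/\epsilon$.

Let $f$ be a local fit at a stage $t\ge2$, and let $y_u$ be the mean label at $u$ in its block. Then $f$ minimizes
$$\sum_un_{j,t}(u)(f(u)-y_u)^2+\epsilon^2\|f\|^2.$$
Thus $\|f\|$ is at most the norm of any interpolant of the $y_u$. Testing the normal equation against $g_u$, and using $\|K_\epsilon-K_0\|\le\epsilon$, we get
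$$n_{j,t}(u)|f(u)-y_u|\le C\epsilon\|f\|,\qquad|g(\epsilon)-g(0)|\le\epsilon\|g\|\quad\text{for all }g.\tag{6}$$

Put $H_t=\delta_t(1)$. We show by backward induction that, for $2\le t\le T$,
$$H_t\ge\frac{(200\epsilon)^{-(T-t)}}{40N},\qquad\max\{N|\delta_t(0)|,\,|\delta_t(\epsilon)|\}\le\frac{H_t}{40}.\tag{7}$$

*Step 3: stage $T$.* The local error is $d=f+\psi=\lambda G_j\psi$. Both $\|f\|$ and $\|d\|$ are at most $\|\psi\|\le1/N$. By (6), $N|d(0)|$ and $|d(\epsilon)|$ are at most $C\epsilon/N$. Moreover,
$$d(1)-e^{-1/2}d(0)=N\langle d,\psi\rangle\ge0,$$
so $d(1)\ge-C\epsilon/N$. A block containing only the state $0$ has zero labels, and there $d(1)=\psi(1)=(1-e^{-1})/N$. Averaging proves (7) for $t=T$.

*Step 4: the inductive step.* The labels at stage $t$ are $\delta_{t+1}(s_{t+1})$. By linearity, normalize $H_{t+1}=1$. Then $y_\epsilon=1$, $|y_1|\le1$, and
$$|y_0|\le\min\Big\{\frac1{40},\ \frac{1+n_{j,t+1}(\epsilon)}N\Big\}.$$
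Hence $\|f\|\le C/\epsilon$. By (6), $N|f(0)|\le C+n_{j,t+1}(\epsilon)$ and $|f(\epsilon)|\le C$. Averaging gives $N|\delta_t(0)|\le C$ and $|\delta_t(\epsilon)|\le C$.

If the block contains the state $1$, then $|f(1)|\le C$ by (6). If it contains only $0$, then $f$ is a multiple of $K_0$, and again $|f(1)|\le C$. Otherwise $f=\alpha_0K_0+\alpha_\epsilon K_\epsilon$, where
$$\begin{pmatrix}1+\epsilon^2/n_{j,t}(0)&e^{-\epsilon^2/2}\\e^{-\epsilon^2/2}&1+\epsilon^2/n_{j,t}(\epsilon)\end{pmatrix}\begin{pmatrix}\alpha_0\\\alpha_\epsilon\end{pmatrix}=\begin{pmatrix}y_0\\1\end{pmatrix}.$$
The determinant $\mathsf d$ lies in $(0,4\epsilon^2]$, and $K(\epsilon,1)=e^{-1/2}(1+\epsilon+O(\epsilon^2))$. Cramer's rule gives
$$f(1)=\frac{e^{-1/2}\big(\epsilon(1-y_0)+O(\epsilon^2)\big)}{\mathsf d}\ge\frac1{8\epsilon}.$$
At least $m/20$ blocks are of this last kind. Therefore $H_t\ge1/(160\epsilon)-C\ge1/(200\epsilon)$, which proves (7).

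*Step 5: the decision.* A local stage-1 fit for treatment $a$ is the sum of its labels divided by a number in $[N/4,N]$. By Step 1 and (7),
$$\overline Q_1(1)\ge\frac{H_2}{2N}-|\delta_2(0)|-\frac{8|\delta_2(\epsilon)|}N\ge\frac{11H_2}{40N},\qquad\overline Q_1(0)\le\frac14+\frac{H_2}{40N}.$$
For small $c$, the hypothesis $(c\gamma)^{T-2}\ge N^4$ and (7) give $H_2>N$. This proves part 1.

*Step 6: no synchronization.* Run KRR-DTR on one block or on all the data, and measure vectors by their root mean square over those records. Ridge regression contracts this norm, both for fitted values and for residuals.

The labels at stage $T-1$ are, up to sign, the residuals at stage $T$. Their norm is therefore at most $\|\psi\|_\infty\le1/N$. At each stage $2\le t<T-1$, the labels are the fitted values of the following stage on the same records. So the stage-1 labels differ from $\frac141_{\{a_1=0\}}$ by a vector of norm at most $1/N$.

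Each treatment has frequency at least $1/4$, and $\lambda\le1/4$. The fitted value is thus at least $1/8-2/N$ for treatment $0$ and at most $2/N$ for treatment $1$. These inequalities also hold after averaging over blocks, which proves part 2. $\square$

**Proof of Theorem 4.** Stage 1 has one state and the kernel $1_{\{a_1=a_1'\}}$. Let $p_i=2^{-i}/(4T)$ and $\epsilon_i=2^{-\zeta i/2}$. Choose $i_0\ge1$ so that $\sum_{i\ge i_0}(2p_i)^s\le4$.

After $a_1=0$, the patient enters the state $0$. After $a_1=1$, the patient enters the state $(t,i)$ with probability $2p_i$, for $2\le t\le T$ and $i\ge i_0$, and enters $0$ otherwise. The state never changes again.

For $t\ge2$, define features in $\ell^2$ by
$$\phi_t(t,i)=\mathbf u_i/i,\qquad\phi_t(t+1,i)=\epsilon_i\mathbf u_i\quad(t<T),$$
with all other values zero. Taking $0$ as the limit of the states as $i\to\infty$ makes the state space compact and the kernels continuous.

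Use the rewards of Section 5.1 with $\psi=\sum_i(p_i/i)\,\mathbf u_i^\top\phi_T$. The eigenvalue of $L_t$ on $\mathbf u_i$ is at most $2p_i$, and it equals $p_i/i^2$ for $t=T$. So the problem lies in $\mathcal P$.

The normal equations are diagonal. Let $\beta_{t,i}$ be the coefficients of $\delta_t$, and let $n_j(z)$ count the records of $D_j$ with $s_2=z$. Then
$$\beta_{T,i}=\frac{p_i}{i}\cdot\frac1m\sum_j\frac{\lambda N}{n_j(T,i)/i^2+\lambda N},$$
and, for $2\le t<T$,
$$\beta_{t,i}=\frac{\beta_{t+1,i}}{i}\cdot\frac1m\sum_j\frac{\epsilon_in_j(t+1,i)}{n_j(t,i)/i^2+\epsilon_i^2n_j(t+1,i)+\lambda N}.$$
In particular, all coefficients are nonnegative.

Choose $i$ with $2^i\le N<2^{i+1}$. Then $\lambda N\le\epsilon_i^2$ and $1/(4T)\le Np_i\le1/(2T)$. As in Proposition 3, the following holds with probability tending to one: for all $t\ne t'$, at least $m/(16T)$ blocks contain $(t,i)$ but not $(t',i)$. On this event,
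$$\beta_{T,i}\ge\frac{c}{iN},\qquad\beta_{t,i}\ge\frac{c\,\beta_{t+1,i}}{i\epsilon_i}.$$
Since all stage-1 labels are nonnegative,
$$\overline Q_1(1)\ge\frac{c\,\beta_{2,i}}{iN}\ge\frac{c\,N^{\zeta(T-2)/2-2}}{(\log N)^T}\longrightarrow\infty.$$
Meanwhile $\overline Q_1(0)\le1/4$. So treatment $1$ is chosen with probability tending to one. $\square$
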